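# The Narrowest Performance Funnel for High Order Uncertain Networked Systems with Bounded Inputs and Inexact Relative Measurements

Claude

*Autonomous unpublished manuscript*

**Abstract.** Prescribed performance designs for high-order multi-agent systems leave the final width of the error funnel to the designer. This paper determines, up to constant factors, how small that width can be when inputs are bounded and only inexact relative outputs are measured. The agents have order $M\ge2$. Their unknown drifts differ from the leader's by at most $F$, and their inputs are bounded by $\mu F$ with $\mu>1$. Each link of a known connected undirected graph is measured with worst-case error $\nu$, and data are relayed with latency $\tau$ per hop. Over all causal protocols, the smallest ultimate bound on the error between neighbors is of order

$$\nu\ln^M(2D)+F\tau^MD^{M-1}.$$

Here $D$ is the largest hop distance from the leader, and the constants depend only on $M$ and $\mu$. The law holds on every such graph, and its first term binds even a centralized nonlinear controller. That term is obtained by hiding disturbances along a heavy-tailed random walk whose generator is, up to sign, an $M$th root of a spatial difference operator. An explicit distributed protocol attains both terms from every initial state.

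## I. Introduction

Flocks, schools and herds hold their shape although each member perceives only a few neighbors, perceives them imperfectly, and has limited strength. Cooperative control seeks the same behavior in vehicle platoons, robot teams and spacecraft formations. In these applications the error between neighbors matters most, because it decides whether agents collide or lose contact.

Prescribed performance control [1] and funnel control [2] confine an error to a shrinking set chosen in advance. Hashim [3] proposed a distributed adaptive design of this kind for high-order agents with unknown dynamics, extending earlier first-order work. Approximation-free designs exist for high-order leader tracking [4], heterogeneous synchronization [5] and formation control [6]. In this line of work the final width $\rho_\infty$ is a free parameter. That freedom relies on exact measurements and on inputs that may grow as needed. For a single plant with bounded input, the funnel can be widened online [7]. For a network one would like to know beforehand which $\rho_\infty$ can be prescribed, and how the answer depends on the size of the network and the order of the agents.

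Two bodies of work give partial answers. The first concerns string stability and coherence, where most limitations are proved for linear controllers [8], [9]. Farnam and Sarlette [10] allowed nonlinear, locally communicating controllers. For a chain of $N$ double integrators with identical discrete-time controllers of step $\Delta t$, they showed that bounded disturbances force spacing errors of order at least $N\Delta t^2$. Their obstruction comes from the finite speed of information and disappears when communication is instantaneous.

The second is gradient clock synchronization, introduced by Fan and Lynch [11]. Clocks are first-order agents with unknown drift, bounded rate corrections and inexact relative measurements. The optimal skew between neighbors grows as the logarithm of the diameter [12], [13], and [14] refines this for slowly varying errors. These algorithms set the rate of the synchronized variable directly, which a high-order agent cannot do.

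This paper finds the corresponding law for every order $M\ge2$. The setting is a known connected undirected graph, bounded drift mismatch, inputs with a fixed margin over that mismatch, and relative measurements with worst-case errors. Let $D$ be the largest distance from the leader. The contributions are as follows.

1. Every protocol, even a centralized one without delay, has a worst-case neighbor error of order at least $\nu\ln^MD$. The order of the agents is thus the exponent of the logarithm. To our knowledge, neither this law nor its method of proof has appeared before.
2. A latency $\tau$ per hop forces an error of order $F\tau^MD^{M-1}$. Protocols that use only their own sensors have an error of order at least $\nu D^{M-1}$, even without delay. This part extends the ramp construction of [10] to nonidentical controllers, all orders and all connected graphs.
3. An explicit distributed protocol that relays data attains the order $\nu\ln^M(2D)+F\tau^MD^{M-1}$, for any positive input margin.

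Section II collects notation and identities, and Section III formulates the problem. Section IV states the main theorem and proves the lower bounds. Section V presents the protocol and its analysis. Section VI gives examples, and Section VII concludes.

## II. Mathematical Identities and Graph Notation

### A. Notation and Identities

We write $a^+=\max\{a,0\}$. The map $\mathrm{sat}_a$ clips a number to $[-a,a]$, and $\mathcal Ig$ is the $M$-fold integral of $g$ from the initial time. The relation $a\asymp b$ means that $a/b$ lies between two positive constants.

**Fractional differences.** For $0<\gamma<1$ and $|\zeta|\le1$,

$$(1-\zeta)^\gamma=1-\sum_{L\ge1}p_L(\gamma)\zeta^L,\qquad p_L(\gamma)=\frac\gamma L\prod_{j=1}^{L-1}\Big(1-\frac\gamma j\Big).\tag{1}$$

The numbers $p_L(\gamma)$ are positive and sum to one. They form the Sibuya distribution [15]. Using $1-\gamma/j\ge(1-1/j)^\gamma$ for $j\ge2$, we obtain for $M\ge2$

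$$p_L:=p_L(1/M)\ge\frac1{2M}L^{-1-1/M}.\tag{2}$$

Let $\mathsf Tg(a)=g(a+1)$ act on bounded functions on $\mathbb Z$, and define

$$(I-\mathsf T)^\gamma g(a)=\sum_{L\ge1}p_L(\gamma)\big(g(a)-g(a+L)\big).\tag{3}$$

The series (1) converges absolutely, so the $j$th power of $(I-\mathsf T)^{1/M}$ is $(I-\mathsf T)^{j/M}$ for $1\le j\le M$. The expression (3) is nonnegative at any point where $g$ attains its maximum.

**Delayed filters.** Fix a smooth function $\varphi$ supported in $(1,2)$, with $\int\varphi=1$ and $\int s^m\varphi(s)\,ds=0$ for $1\le m<M$. For $\theta>0$ put

$$S_\theta g(t)=\int\varphi(s)\,g(t-\theta s)\,ds.$$

These filters commute, and $S_\theta$ uses only data of age between $\theta$ and $2\theta$. Differentiating the kernel and applying Taylor's formula give a constant $K=K(M)\ge1$ such that

$$|(S_\theta g)^{(m)}(t)|\le K\theta^{j-m}\sup|g^{(j)}|,\qquad0\le j\le m\le M,\tag{4}$$

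$$|g(t)-S_\theta g(t)|\le K\theta^m\sup|g^{(m)}|,\qquad1\le m\le M.\tag{5}$$

The suprema are taken over $[t-2\theta,t]$.

### B. Graph Notation

The graph $\mathcal G$ is connected and undirected, with leader $0$ and followers $1,\dots,N$, where $N\ge1$. Its edges are called links. The hop distance is $h(i,j)$, the *level* of node $i$ is $h(0,i)$, and the *depth* is $D=\max_ih(0,i)$. The diameter is at most $2D$. The levels of the two ends of a link differ by at most one.

## III. Problem Formulation

As in [3], the followers and the leader are chains of $M\ge2$ integrators,

$$x_i^{(M)}=f_i\big(t,x_i,\dots,x_i^{(M-1)}\big)+u_i,\qquad x_0^{(M)}=f_0\big(t,x_0,\dots,x_0^{(M-1)}\big),$$

with unknown $f_i$ and $f_0$. The known invertible input gain of [3] is absorbed into $u_i$, and we take $x_i$ to be scalar. The tracking errors $\xi_i=x_i-x_0$ satisfy

$$\xi_i^{(M)}=d_i+u_i,\qquad d_i:=f_i-f_0,\tag{6}$$

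where $\xi_0=d_0=u_0=0$. The only measurements are the relative outputs on the links,

$$y_{ij}=\xi_i-\xi_j+\eta_{ij},\qquad\eta_{ji}=-\eta_{ij}.\tag{7}$$

**Assumption 1.** For known constants $F,\nu>0$, the signals $d_i$ and $\eta_{ij}$ are measurable and satisfy $|d_i(t)|\le F$ and $|\eta_{ij}(t)|\le\nu$.

Every such pair $(d,\eta)$ is called *admissible*. In particular, $f_i$ may contain a time-varying disturbance.

**Definition 1.** A *protocol* with input ratio $\mu$ and latency $\tau\ge0$ assigns to each follower an input with $|u_i(t)|\le\mu F$. This input is a function of $t$ and of the records of all link measurements $y_{jk}$ up to the respective times

$$t-\tau\max\{h(i,j),h(i,k)\}.$$

The protocol must be well posed: for every initial state and all locally bounded measurable $(d,\eta)$, the closed loop has exactly one solution on each finite interval, depending measurably on these data. A protocol is *message-free* if $u_i$ depends only on measurements of links incident to $i$.

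Protocols may be nonlinear, adaptive, time-varying and different at each agent. They may use the graph and all the constants above, and the size of messages is not limited. For $\tau=0$ they include centralized controllers.

By (6) and (7), the *free measurements* $y_{ij}-\mathcal I(u_i-u_j)$ do not depend on the inputs. Uniqueness therefore gives the following principle.

**Indistinguishability.** Two runs of a protocol with the same free measurements up to time $t$ have the same inputs up to time $t$.

The performance variable is the largest error between neighbors,

$$\bar e(t)=\max_{\{i,j\}\text{ a link}}|x_i(t)-x_j(t)|.$$

**Remark 1.** The neighborhood error $e_i$ of [3] is a weighted sum of link errors, so $|e_i|$ is at most the total weight at $i$ times $\bar e$. On a unit-weight directed tree rooted at the leader, $\max_i|e_i|=\bar e$.

For a digraph, let $\mathcal G$ be the underlying undirected graph. Our lower bounds on $\bar e$ remain valid, since one-way links only remove information. For $\tau=0$ the upper bound also remains valid if the followers are strongly connected, since every measurement then reaches every follower. For $\tau>0$ it uses two-way relaying through all nodes, including the leader.

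**Remark 2.** The results extend to vector agents with componentwise bounds. The protocol is run in each coordinate, and the lower-bound constructions are applied to all coordinates at once.

## IV. Limits of Prescribed Performance

The prescribed performance requirement of [1], [3], applied to the link errors, is

$$\bar e(t)<\rho(t)=(\rho_0-\rho_\infty)\exp(-\ell t)+\rho_\infty,\qquad t\ge0.\tag{8}$$

**Definition 2.** A protocol *guarantees* a number $\bar\rho$ from a given initial state if $\limsup_{t\to\infty}\bar e(t)<\bar\rho$ for every admissible $(d,\eta)$. The *narrowest width* $\rho^*$ is the infimum of the numbers that some protocol guarantees from all initial states.

If (8) holds for all admissible $(d,\eta)$, then every $\bar\rho>\rho_\infty$ is guaranteed. For $\mu<1$ a constant drift gives $\rho^*=\infty$. From now on we assume $\mu>1$.

**Theorem 1.** Let $M\ge2$ and $\mu>1$, and let Assumption 1 hold. For every connected undirected graph and every $\tau\ge0$,

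$$\rho^*\asymp\nu\ln^M(2D)+F\tau^MD^{M-1},\tag{9}$$

with constants depending only on $M$ and $\mu$. If moreover $\tau=0$, $\mu\ge2$ and $\ln D\ge1280M\mu$, then

$$\rho^*\asymp\frac{\nu\ln^MD}{\mu^{M-1}},\tag{10}$$

with constants depending only on $M$.

The lower bounds are proved in this section. They hold even if performance is required from just one initial state. The proof of Theorem 1 is completed in Section V.

**Lemma 1.** Suppose a protocol guarantees $\bar\rho$ from some initial state. Then there is an admissible history of $(d,\eta)$ on an interval $[0,t_0)$ such that every admissible continuation gives $\bar e(t)\le\bar\rho$ for all $t\ge t_0$. The time $t_0$ may be taken arbitrarily large.

*Proof.* Otherwise every finite history could be continued until $\bar e>\bar\rho$, and then for one more time unit. Repeating this produces an admissible pair with $\limsup\bar e\ge\bar\rho$, a contradiction. Any extension of a history with the stated property has it too. ∎

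### A. The Cost of Inexact Measurements

**Theorem 2.** Suppose a protocol, with any latency $\tau\ge0$, guarantees $\bar\rho$ from some initial state. Then $\bar\rho\ge\nu$. If $\ln D\ge1280M\mu$, then also

$$\bar\rho\ge\frac{\nu}{2\mu^{M-1}}\Big(\frac{\ln D}{128M}\Big)^M.\tag{11}$$

The proof follows a pointer that jumps at random between levels. Just before a jump of length $L$, a hidden disturbance raises $\xi^{(M-1)}$ at the destination by $L^{1/M}$. Under the jump law (1), every octave of lengths contributes a comparable mean gain. The same law makes all intermediate derivatives cancel from a balance equation, so that only the input and one link error can offset the total gain.

*Proof.* Rescale length and time so that $F=\nu=1$. Fix the history of Lemma 1 and move the time origin to $t_0$.

Let $q$ rise smoothly from $0$ to $1$, slowly enough that $|q^{(M)}|\le1$. Consider the two continuations with $d_i=\pm q^{(M)}$ for all followers, $\eta_{i0}=\mp q$ on the leader's links, and no other measurement error. They are indistinguishable, and their errors on a leader link eventually differ by $2$. Hence $\bar\rho\ge1$.

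Now assume $\ln D\ge1280M\mu$, and put

$$\kappa=\frac{128M\mu}{\ln D}\le\frac1{10},\qquad A=\kappa(I-\mathsf T)^{1/M}.$$

*Step 1: the pointer.* Let $X_t$ be a right-continuous process on $\mathbb Z$ that jumps by $+L$ at rate $\kappa p_L$. Let $X_0$ be uniform on $\{0,\dots,2D-1\}$ and independent of the increments. By (3), the generator of $X$ is $-A$.

We use the compensation formula for marked Poisson processes [16]. For bounded predictable $\Xi$,

$$\mathbb E\sum_{\text{jumps }s\le T}\Xi(s,X_s-X_{s-})=\mathbb E\int_0^T\sum_L\kappa p_L\,\Xi(s,L)\,ds.\tag{12}$$

Call a jump of size $L$ at time $s$ *marked* if all of the following hold:

- (i) $L\le D/2$ and $s\ge L^{1/M}$;
- (ii) the residue $c_s=X_s\bmod2D$ lies in $[D/4,3D/4]$;
- (iii) the pointer moved by at most $L/4$ during $(s-L^{1/M},s)$.

Whether a jump is marked is determined by the path up to that jump.

Let $Y$ be the displacement over a time $L^{1/M}$. By (1),

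$$\mathbb E\exp(-Y/L)=\exp\Big(-\kappa L^{1/M}\big(1-\exp(-1/L)\big)^{1/M}\Big)\ge1-\kappa.$$

Markov's inequality gives $\mathbb P(Y>L/4)\le\kappa/(1-\exp(-1/4))\le1/2$. For fixed $s$ and $L$, the residue of $X_{s-}+L$ is uniform and independent of the increments. It therefore satisfies (ii) with probability at least $1/8$, independently of (iii). Write $L_s$ for the size of the jump at time $s$. For $T\ge D$, (12) and (2) yield

$$\mathbb E\sum_{\text{marked }s\le T}L_s^{1/M}\ge(T-D)\frac\kappa{16}\sum_{L\le D/2}\frac1{2ML}\ge(T-D)\frac{\kappa\ln D}{64M}=2\mu(T-D).\tag{13}$$

*Step 2: hidden disturbances.* To each marked jump attach a time window, a spatial tent and a response:

$$J_s=[s-L_s^{1/M},s),\qquad\phi_s(a)=\Big(1-\frac{2|a-c_s|}{L_s}\Big)^+,\qquad q_s=\mathcal I\mathbf 1_{J_s}.$$

By (i) and (ii), $\phi_s(0)=0$. Summing over the marked jumps, define

$$d_j=\sum_s\mathbf 1_{J_s}\,\phi_s(h(0,j)),\qquad H_j=\sum_s\mathbf 1_{J_s}\,q_s\,\phi_s(h(0,j)),\qquad\eta_{jk}=H_k-H_j.$$

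We claim that this continuation is admissible for every pointer path. A single term contributes at most $1$ to $|d_j|$. On its window $0\le q_s\le L_s/M!$, and its tent changes by at most $2/L_s$ across a link. So it contributes at most $2/M!\le1$ to $|\eta_{jk}|$.

Suppose the windows of two marked jumps $s'<s$ intersect. Then $s'\in(s-L_s^{1/M},s)$, and (iii) gives

$$L_{s'}\le L_s/4,\qquad L_s\le X_s-X_{s'}\le5L_s/4\le5D/8.$$

Since $|c_s-c_{s'}|\le D/2$, congruence modulo $2D$ forces $c_s-c_{s'}=X_s-X_{s'}$. The supports of the two tents are thus separated by at least $3L_s/8$, which exceeds one because $L_s\ge4$. No node and no link is affected by both terms. This proves the claim. By Lemma 1, $\bar e(t)\le\bar\rho$ for all $t\ge0$.

*Step 3: what the protocol sees.* Put $\bar\xi=\xi-H$. Then $y_{jk}=\bar\xi_j-\bar\xi_k$, and

$$\bar\xi_j(t)=Q_j(t)+\mathcal Iu_j(t)+\sum_{\text{marked }s\le t}q_s(t)\,\phi_s(h(0,j)),\tag{14}$$

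where the polynomial $Q_j$ is fixed by the history. The disturbance anticipates the pointer, but by (14) the free measurements do not. By indistinguishability, $u$ and $\bar\xi$ are adapted to the filtration of $X$.

Between marked jumps we have $\bar\xi_j^{(M)}=u_j$. At a marked jump, the derivative $\bar\xi_j^{(m)}$, $0\le m<M$, increases by $q_s^{(m)}(s)\phi_s(h(0,j))$. On every link, $|\bar\xi_j-\bar\xi_k|\le\bar\rho+1$.

We also have $|\xi_j|\le\bar\rho D$ and $|\xi_j^{(M)}|\le\mu+1$. Taylor's formula on unit intervals bounds the intermediate derivatives of $\xi_j$. The piecewise derivatives of $H_j$ are bounded because $L_s\le D/2$. So $\bar\xi,\dots,\bar\xi^{(M-1)}$ are bounded by a constant independent of time and of the pointer path.

*Step 4: the balance equation.* Choose a shortest path $0=i_0,i_1,\dots,i_D$ to a node of level $D$. For $a\in\mathbb Z$, let $\pi(a)$ be the distance from $a$ to $2D\mathbb Z$. Regard $\bar\xi$ and $u$ as functions on $\mathbb Z$ by reading them at node $i_{\pi(a)}$. Consecutive integers then correspond to neighbors. Define the bounded field

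$$W(t,\cdot)=\sum_{j=0}^{M-1}A^j\,\bar\xi^{(M-1-j)}(t).$$

Between marked jumps, the terms of $\partial_tW-AW$ telescope:

$$\partial_tW-AW=\bar\xi^{(M)}-A^M\bar\xi=u-\kappa^M(I-\mathsf T)\bar\xi\ge-\mu-\kappa^M(\bar\rho+1).\tag{15}$$

At a marked jump, $\phi_s\circ\pi$ attains its maximum value $1$ at $X_s$. By (3), $A^j(\phi_s\circ\pi)(X_s)\ge0$ for $1\le j<M$. All the numbers $q_s^{(m)}(s)$, $m<M$, are nonnegative. Therefore

$$W(s,X_s)-W(s-,X_s)\ge q_s^{(M-1)}(s)=L_s^{1/M}.\tag{16}$$

Along the pointer,

$$\begin{aligned}W(T,X_T)-W(0,X_0)={}&\int_0^T\partial_tW(t,X_t)\,dt\\&+\sum_{\text{jumps }s\le T}\big[W(s-,X_s)-W(s-,X_{s-})\big]\\&+\sum_{\text{marked }s\le T}\big[W(s,X_s)-W(s-,X_s)\big].\end{aligned}$$

The field $W(s-,\cdot)$ is predictable by Step 3. By (12), the first sum has expectation $-\mathbb E\int_0^TAW(t,X_t)\,dt$. Combining (13), (15) and (16), we get

$$\mathbb E\big[W(T,X_T)-W(0,X_0)\big]\ge2\mu(T-D)-T\big(\mu+\kappa^M(\bar\rho+1)\big).$$

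The left side is bounded in $T$. Dividing by $T$ and letting $T\to\infty$ gives $\bar\rho+1\ge\mu\kappa^{-M}$. Since $\bar\rho\ge1$, (11) follows. ∎

**Remark 3.** Inexact derivative sensors do not change the growth rate. Suppose the relative derivatives of orders $1\le m<M$ are also measured, with fixed positive error bounds. Across a link, $H^{(m)}$ changes by at most $2L_s^{-m/M}$. These changes can be hidden as well if only jumps longer than a fixed $L_0$ are marked. The harmonic sum in (13) then loses a term independent of $D$. For fixed $\mu$, the lower bound remains of order $\nu\ln^MD$ as $D\to\infty$.

### B. The Cost of Latency and of Missing Messages

**Theorem 3.** Suppose a protocol guarantees $\bar\rho$ from some initial state. There is a constant $c>0$, depending only on $M$, such that:

- (a) if the latency is $\tau>0$, then $\bar\rho\ge cF\tau^M(D/\mu)^{M-1}$;
- (b) if the protocol is message-free, even with $\tau=0$, then $\bar\rho\ge c\,\nu D^{M-1}/\mu^M$.

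We use a disturbance that grows linearly with the level, as in [10]. Here the ramp is too steep to be admissible, but it looks admissible to each agent. This removes the need for identical controllers.

*Proof.* Rescale length so that $F=1$, and fix the history of Lemma 1.

In case (a), put $\sigma=\tau$ and use $\eta=0$ after $t_0$. In case (b), put $\sigma=(\nu/(\mu+1))^{1/M}$ and take $t_0\ge\sigma$. After $t_0$, let $y_{jk}(t)$ be the Taylor extrapolation of $\xi_j-\xi_k$, of degree $M-1$, from time $t-\sigma$ to time $t$. For admissible $d$, its error is at most $2(\mu+1)\sigma^M/M!\le\nu$.

In both cases, the following holds for any drift:

(P) The input $u_j(t)$ is determined by the fixed history and by the true relative state on each link $\{a,b\}$ up to time $t-\sigma\max\{h(j,a),h(j,b)\}$.

First apply the drift $+1$, or the drift $-1$, to all followers. By (P), the inputs of these two runs agree until $t_0+\sigma$. At that time their errors on a leader link differ by $2\sigma^M/M!$. Hence $\bar\rho\ge\sigma^M/M!$, which suffices when $D<4\mu$.

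Now let $D\ge4\mu$ and $p=\lfloor D/(4\mu)\rfloor\ge D/(8\mu)$. Consider the run with $d_j^*=h(0,j)/(2p)$ after $t_0$. We claim that it satisfies $\bar e\le\bar\rho$ on $[t_0,t_0+\sigma p]$.

Fix a follower $i$, and let $\mathcal B$ be the ball of radius $p$ around it. Put $\delta=0$ if $0\in\mathcal B$, and $\delta=d_i^*$ otherwise. Compare with the run whose drift is $d_j^*-\delta$ on $\mathcal B$ and zero elsewhere. This second run is admissible. Let

$$T_j=t_0+\sigma\big(p+1-h(i,j)\big).$$

Suppose each $u_j$ agrees in the two runs up to time $\min\{T_j,t\}$. This is true for $t=t_0$. The relative state on a link $\{a,b\}$ then agrees up to $\min\{T_a,T_b,t\}$. Indeed, either both ends lie in $\mathcal B$, where the drift differences agree, or $\min\{T_a,T_b\}\le t_0$. The triangle inequality gives $T_j-\sigma h(j,a)\le T_a$. So by (P), each $u_j$ agrees up to $\min\{T_j,t+\sigma\}$.

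By induction, the errors on the links at $i$ agree until $t_0+\sigma p$. Every link has a follower as one end, so the claim follows.

In the run with drift $d^*$, a node $j$ of level $D$ therefore satisfies

$$|\xi_j|\le\bar\rho D,\qquad\xi_j^{(M)}\ge\frac D{2p}-\mu\ge\frac D{4p}$$

on an interval of length $\sigma p$. The $M$th forward difference with step $\sigma p/M$ gives

$$\Big(\frac{\sigma p}M\Big)^M\frac D{4p}\le2^M\bar\rho D.$$

Thus $\bar\rho\ge\sigma^Mp^{M-1}/\big(4(2M)^M\big)$. Substituting the two values of $\sigma$ proves (a) and (b). ∎

## V. A Multiscale Distributed Protocol

Throughout this section, lengths are scaled so that $F=1$. The protocol has two loops. An inner relay loop keeps the $(M-1)$th derivatives of nearby agents close. An outer loop corrects the outputs separately at each spatial scale.

The potential used for the inner loop is modeled on those of clock synchronization [12], [13]. The outer loop combines McShane's Lipschitz envelope [17] with a one-sided reproducing formula of the kind used by Rychkov [18].

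Split the input as $u_i=u_i^{\rm in}+u_i^{\rm out}$, and define

$$w_i=\mathcal Iu_i^{\rm out},\qquad z_i=\xi_i-w_i,\qquad v_i=z_i^{(M-1)}.$$

All these signals vanish for the leader, and $\dot v_i=d_i+u_i^{\rm in}$. On a link, the agents can compute

$$\hat z_{ij}=y_{ij}-w_i+w_j=z_i-z_j+\eta_{ij}.$$

For nonadjacent nodes, let $\hat z_{ij}$ be the sum of these signals along a fixed shortest path. Its error is at most $\nu h(i,j)$. All signals are extended by zero to negative times.

Let $n=\lceil\log_2(2D)\rceil$, $r_k=2^k$ and $R=r_n$. On $[0,2R]$ define

$$\vartheta(r)=(\nu r)^{1/M}+\tau r,\qquad\omega(r)=\vartheta(r)+\tau r\ln(2R/r),$$

with $\omega(0)=0$. The function $\omega$ is increasing and concave, and $\omega\ge\vartheta$. For $r\le R$,

$$2\omega(r)-\omega(2r)=(2-2^{1/M})(\nu r)^{1/M}+2\tau r\ln2\ge\tfrac12\vartheta(r).$$

Concavity then gives

$$\omega(r+r')-\omega(r)\le\omega(r')-\tfrac12\vartheta(r'),\qquad0<r'\le r\le R.\tag{17}$$

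Since $M\ge2$, summing a geometrically decaying series gives, for an absolute constant $C_0$,

$$\Sigma:=\sum_{k=0}^n\omega(r_k)\,r_k^{-1/M},\qquad0\le\Sigma-(n+1)\nu^{1/M}\le C_0\tau R^{1-1/M}.\tag{18}$$

### A. Inner Loop

Put $\alpha=\min\{2,(1+\mu)/2\}$ and $\lambda=30K$. For each node $j\ne i$, at distance $r=h(i,j)$, follower $i$ forms the estimate

$$\hat v_{ij}=\big(S_{\vartheta(r)}\hat z_{ij}\big)^{(M-1)}.$$

Node $j$ is *critical for $i$* if $|\hat v_{ij}|\ge\lambda\omega(r)-7K\vartheta(r)$. The inner control is

$$u_i^{\rm in}=-\alpha\,\mathrm{sign}\,\hat v_{ij},\qquad j\text{ the nearest critical node}.\tag{19}$$

Ties are broken by index, and $u_i^{\rm in}=0$ if no node is critical.

### B. Outer Loop

Choose a gain $\beta$ such that

$$\beta\ge\max\Big\{\frac{840K^3}{\mu-1},\frac1{n+1}\Big\},\qquad\text{and }\beta\ge1\text{ if }\tau>0.\tag{20}$$

For $0\le k\le n$, put $\theta_k=\beta\Sigma r_k^{1/M}$ and write $S_k$ for $S_{\theta_k}$. Put $S_{n+1}=0$. Define

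$$\hat g_{ij}^k=(S_k-S_{k+1})\hat z_{ij},\qquad m_k=3K\lambda\theta_k^{M-1}\omega(r_k).$$

Let $\Lambda_k=m_k/r_k+2K\nu$ for $k<n$, and let $\Lambda_n=2K\nu$. The *$k$-value* of a walk $j_0,\dots,j_p$ is

$$\sum_{a=1}^p\big(\hat g^k_{j_{a-1}j_a}-\Lambda_k\big),$$

and the empty walk has value zero.

For $k<n$, let $B_i^k$ be the largest $k$-value of a walk that starts at $i$ and has length at most $r_k$. Set

$$b_i^k=B_i^k-\big(1-h(0,i)/r_k\big)^+B_0^k.$$

Let $b_i^n$ be the largest $n$-value of a walk from $i$ to the leader of length at most $3D$. The desired correction is the smooth signal

$$w_i^*=-\sum_{k=0}^n(S_k+S_{k+1})\,b_i^k.\tag{21}$$

With $\bar u=(\mu-1)/4$, the outer control is

$$u_i^{\rm out}=\mathrm{sat}_{\bar u}\big((w_i^*)^{(M)}\big)+\chi_i.\tag{22}$$

The term $\chi_i$ removes the transient mismatch $\varepsilon_i=w_i-w_i^*$, which agent $i$ knows exactly. At each time $T=1,2,4,\dots$, the agent computes the polynomial $Q$ of degree at most $2M-1$ whose derivatives of orders $0,\dots,M-1$ match those of $\varepsilon_i$ at $T$ and vanish at $2T$. If $|Q^{(M)}|\le\bar u$ on $[T,2T]$, it accepts this plan and uses $\chi_i=Q^{(M)}$ on $[T,2T)$. At all other times $\chi_i=0$.

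### C. Guaranteed Performance

**Theorem 4.** Let $M\ge2$ and $\mu>1$, let Assumption 1 hold with $F=1$, and let $\beta$ satisfy (20). Then (19) and (22) define a protocol with input ratio $\mu$ and latency $\tau$. For every bounded set of initial states of (6), there is a time $T^*$ such that all admissible runs from that set satisfy

$$\bar e(t)\le480K^3\beta^{M-1}\Sigma^M,\qquad t\ge T^*.\tag{23}$$

Consequently, for every $\ell>0$ and every $\rho_\infty$ larger than the right side of (23), there is a $\rho_0$ such that all these runs satisfy (8).

*Proof.* *Step 1: implementability.* The input satisfies $|u_i|\le\alpha+2\bar u\le\mu$.

By the triangle inequality, whatever agent $j$ knows at time $t$ is available to agent $i$ at time $t+\tau h(i,j)$. So the link signals $\hat z_{jk}$ reach agent $i$ no later than the measurements $y_{jk}$ do.

The estimate $\hat v_{ij}$ uses links within $r=h(i,j)$ hops, and data of age at least $\vartheta(r)\ge\tau r$. The $k$th term of (21), with its derivatives, uses links within $2r_k$ hops and data of age at least $2\theta_k$. By (18) and (20), $\theta_k\ge\beta\omega(r_k)\ge\tau r_k$. The latency constraint is therefore met. Every filter has a positive delay, so the closed loop is well posed by the method of steps.

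*Step 2: the inner loop.* We have $|\dot v_i|\le3$ and $\nu r\le\vartheta(r)^M$. For $t\ge2\vartheta(R)$ and $r=h(i,j)$, (4) and (5) give

$$|\hat v_{ij}-(v_i-v_j)|\le6K\vartheta(r)+K\vartheta(r)^{1-M}\nu r\le7K\vartheta(r).\tag{24}$$

Consider the Lipschitz function

$$\Psi(t)=\max_{i,j}\big[v_i(t)-v_j(t)-\lambda\omega(h(i,j))\big]\ge0.$$

Suppose $\Psi(t)>0$ at such a time. Let $(i,j)$ be a maximizing pair, and let $r=h(i,j)\ge1$. By (24), $j$ is critical for $i$.

Let $k$ be any node with $1\le r'=h(i,k)\le r$. Comparing the pair $(k,j)$ with the maximizer and using (17), we get

$$v_k-v_i\le\lambda\big(\omega(r+r')-\omega(r)\big)\le\lambda\omega(r')-15K\vartheta(r').$$

By (24), $-\hat v_{ik}\le\lambda\omega(r')-8K\vartheta(r')$. So $k$ can be critical only with $\hat v_{ik}>0$. Hence $u_i^{\rm in}=-\alpha$ if $i$ is a follower. Symmetrically, $u_j^{\rm in}=\alpha$ if $j$ is a follower. At least one of the two is a follower, so $\dot v_i-\dot v_j\le-(\alpha-1)$.

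It follows that $\dot\Psi\le-(\alpha-1)<0$ at almost every $t\ge2\vartheta(R)$ with $\Psi(t)>0$. There is thus a time $T_1$, uniform over the given initial set, such that

$$|v_i-v_j|\le\lambda\omega(h(i,j))\qquad\text{for all }i,j\text{ and all }t\ge T_1.\tag{25}$$

*Step 3: the envelopes.* Let $t\ge T_1+2\theta_n$ and $g_i^k=(S_k-S_{k+1})z_i$.

First take $k<n$. Apply (5) with $m=M-1$ to $z_i-z_j$. Using (25), the bound $\theta_{k+1}^{M-1}\le2\theta_k^{M-1}$ and the concavity of $\omega$, we obtain

$$|g_i^k-g_j^k|\le3K\lambda\theta_k^{M-1}\omega(h(i,j))\le m_k\max\{1,h(i,j)/r_k\}.$$

On a link, $\hat g_{ij}^k$ differs from $g_i^k-g_j^k$ by at most $2K\nu$. A walk of length $p$ therefore has $k$-value at most $m_k(1-p/r_k)^+$. Hence $0\le B_i^k\le m_k$, and $B_i^k$ is also the maximum over walks of all lengths.

Prepending a link to a walk gives $B_i^k\ge\hat g_{ij}^k-\Lambda_k+B_j^k$, and likewise with $i$ and $j$ exchanged. So $g^k-B^k$ changes by at most $\Lambda_k+2K\nu$ across a link. The cutoff term in $b^k$ changes by at most $m_k/r_k$. Thus $b_0^k=0$, $|b_i^k|\le m_k$, and on every link

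$$\big|(g_i^k-b_i^k)-(g_j^k-b_j^k)\big|\le2m_k/r_k+4K\nu.\tag{26}$$

Now take $k=n$. The error on a link is at most $K\nu$. A walk of length $p$ from $i$ to the leader has value between $g_i^n-3K\nu p$ and $g_i^n-K\nu p$. Walks longer than $3D$ therefore never beat a shortest path, and the length restriction is again immaterial. We obtain $b_0^n=0$ and, by prepending a link,

$$0\le g_i^n-b_i^n\le3K\nu D,\qquad\big|(g_i^n-b_i^n)-(g_j^n-b_j^n)\big|\le3K\nu\ \text{ on links}.\tag{27}$$

*Step 4: input and accuracy of the outer loop.* Let $t\ge T_2:=T_1+4\theta_n$. By (4), the $M$th derivative of a term with $k<n$ in (21) is bounded by

$$2K\theta_k^{-M}m_k=6K^2\lambda\,\omega(r_k)/\theta_k.$$

For the last term, write $S_nb_i^n=S_n^2z_i-S_n(g_i^n-b_i^n)$. By (4), by (25) with $j=0$, and by (27), its $M$th derivative is bounded by

$$K^2\lambda\,\omega(r_n)/\theta_n+3K^2\nu D\,\theta_n^{-M}.$$

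By (18) and (20),

$$\sum_{k=0}^n\frac{\omega(r_k)}{\theta_k}=\frac1\beta,\qquad\nu D\,\theta_n^{-M}\le\big(\beta(n+1)\big)^{-M}\le\frac1\beta.$$

Therefore

$$|(w_i^*)^{(M)}|\le7K^2\lambda/\beta\le\bar u.\tag{28}$$

The filters commute, so $\sum_{k=0}^n(S_k+S_{k+1})(S_k-S_{k+1})=S_0^2$. Hence

$$z_i+w_i^*=(I+S_0)(I-S_0)z_i+\sum_{k=0}^n(S_k+S_{k+1})(g_i^k-b_i^k).$$

This identity includes the leader, for which $w_0^*=0$. Across a link, the first term changes by at most $Km_0$, by (4), (5) and (25). Together with (26) and (27), this shows that $z+w^*$ changes across a link by at most

$$5K\sum_{k<n}\frac{m_k}{r_k}+8K^2(n+1)\nu\le\big(15K^2\lambda+8K^2\big)\beta^{M-1}\Sigma^M\le480K^3\beta^{M-1}\Sigma^M.\tag{29}$$

Here we used $m_k/r_k=3K\lambda(\beta\Sigma)^{M-1}\omega(r_k)r_k^{-1/M}$. We also used $(n+1)\nu\le\beta^{M-1}\Sigma^M$, which follows from (18) and $\beta(n+1)\ge1$.

*Step 5: the transient.* By (28), the saturation in (22) is inactive after $T_2$, so $\varepsilon_i^{(M)}=\chi_i$. Start at the first planning time after $T_2$. As long as plans are rejected, $\varepsilon_i$ is one fixed polynomial of degree at most $M-1$. Its coefficients are bounded uniformly over the initial set and over admissible $(d,\eta)$.

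Rescaling $[T,2T]$ to unit length shows that the plan made at time $T$ satisfies

$$|Q^{(M)}|\le C(M)\sum_{m<M}T^{m-M}|\varepsilon_i^{(m)}(T)|=O(1/T).$$

A plan is therefore accepted by a uniformly bounded time. Once it is completed, $\varepsilon_i$ stays zero. When this has happened for all followers, $\xi=z+w^*$, and (29) gives (23).

Finally, $\bar e$ is uniformly bounded on $[0,T^*]$ because $|\xi_i^{(M)}|\le\mu+1$. So (8) holds for a sufficiently large $\rho_0$. ∎

*Proof of Theorem 1.* Theorem 2 gives a lower bound of order $\nu\ln^M(2D)$. This follows from (11) when $\ln D\ge1280M\mu$, and from $\bar\rho\ge\nu$ otherwise. Theorem 3(a) gives a lower bound of order $F\tau^MD^{M-1}$. The larger of the two is at least half their sum.

For the upper bound, take $\beta=\max\{1,840K^3/(\mu-1)\}$ in Theorem 4. Use (18) with $R<4D$ and $n+1\le3\log_2(2D)$, and restore the scale $F$. This proves (9).

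Under the hypotheses of (10), the choice $\beta=1680K^3/\mu$ satisfies (20), and $\Sigma=(n+1)\nu^{1/M}$ when $F=1$. Then (23) and (11) agree up to a factor depending only on $M$. ∎

**Remark 4 (design parameters).** Consider $\tau=0$ and fixed $\mu$. The scales share one actuator, so each receives a fraction of order $1/\ln D$ of the input margin. Each is slowed by a factor of order $\ln D$ and contributes an error of order $\nu\ln^{M-1}D$. Summing over the scales gives $\nu\ln^MD$, and Theorem 2 shows that no other use of the actuator improves this order. Increasing $\beta$ saves input and widens the funnel. The constants here are large and have not been optimized, so the theorems give growth rates and should not be read as tuning values.

The protocol at follower $i$ can be summarized as follows.

- **Step 1.** Compute $\Sigma$ from (18), and select $\beta$ according to (20).
- **Step 2.** Exchange $w_i$ with the neighbors, and relay the link signals $\hat z_{jk}$.
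- **Step 3.** Find the nearest critical node and evaluate (19).
- **Step 4.** Compute the envelopes $b_i^k$ by Bellman–Ford recursions.
- **Step 5.** Evaluate (21) and (22), apply $u_i=u_i^{\rm in}+u_i^{\rm out}$, and return to Step 2.

## VI. Illustrative Examples

The two examples use the agent orders simulated in [3]. They are consequences of the theorems under Assumption 1, and no numerical experiments are reported.

**Example 1 (SISO, third order).** For a chain of $N$ followers and fixed $\mu>1$,

$$\rho^*\asymp\nu\ln^3(2N)+F\tau^3N^2.$$

Suppose $\rho_\infty/\nu$ is large. With instantaneous relaying, the longest chain that can meet the specification has $\ln N\asymp(\rho_\infty/\nu)^{1/3}$. A message-free protocol can meet it only if $N=O\big((\rho_\infty/\nu)^{1/2}\big)$, whatever adaptation or error transformation it uses.

**Example 2 (MIMO, second order).** Consider planar double integrators on an $m\times m$ grid, $m\ge2$, with the leader at a corner. Then $D=2(m-1)$, and for fixed $\mu>1$,

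$$\rho^*\asymp\nu\ln^2m+F\tau^2m.$$

The many redundant paths of the grid do not improve the order relative to a chain of the same depth. In the range covered by (10), the product $\mu\rho^*$ is of order $\nu\ln^2m$, so funnel width and actuator size are inversely proportional up to constants.

## VII. Conclusion

The narrowest steady-state funnel for the errors between neighbors has been determined, up to constant factors, for agents of order $M\ge2$ on any known connected undirected graph. With bounded drift mismatch, a fixed input ratio $\mu>1$ and worst-case errors in relative measurements, its width is of order $\nu\ln^M(2D)+F\tau^MD^{M-1}$. The lower bound covers all well-posed causal protocols, and a distributed two-loop protocol attains it from every initial state. Absolute state sensors, random measurement errors and limited message rates lie outside the model. A matching upper bound for message-free protocols has not been proved here.

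## References

[1] C. P. Bechlioulis and G. A. Rovithakis, "Robust adaptive control of feedback linearizable MIMO nonlinear systems with prescribed performance," *IEEE Trans. Autom. Control*, vol. 53, 2008.

[2] A. Ilchmann, E. P. Ryan, and C. J. Sangwin, "Tracking with prescribed transient behaviour," *ESAIM Control Optim. Calc. Var.*, vol. 7, 2002.

[3] H. A. Hashim, "Distributed adaptive consensus control of high order unknown nonlinear networked systems with guaranteed performance," arXiv:1904.11588, 2019.

[4] C. P. Bechlioulis and G. A. Rovithakis, "Decentralized robust synchronization of unknown high order nonlinear multi-agent systems with prescribed transient and steady state performance," *IEEE Trans. Autom. Control*, vol. 62, 2017.

[5] J. G. Lee, S. Trenn, and H. Shim, "Synchronization with prescribed transient behavior: Heterogeneous multi-agent systems under funnel coupling," arXiv:2012.14580.

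[6] J. Schaa, M. Charitidou, D. V. Dimarogonas, and T. Berger, "Distance-based formation control with prescribed performance for higher-order multi-agent systems," arXiv:2608.12896, 2026.

[7] T. Berger, "Input-constrained funnel control of nonlinear systems," *IEEE Trans. Autom. Control*, vol. 69, 2024.

[8] P. Seiler, A. Pant, and K. Hedrick, "Disturbance propagation in vehicle strings," *IEEE Trans. Autom. Control*, vol. 49, 2004.

[9] B. Bamieh, M. R. Jovanović, P. Mitra, and S. Patterson, "Coherence in large-scale networks: Dimension-dependent limitations of local feedback," *IEEE Trans. Autom. Control*, vol. 57, 2012.

[10] A. Farnam and A. Sarlette, "Towards a comprehensive impossibility result for string stability," arXiv:1804.04858.

[11] R. Fan and N. Lynch, "Gradient clock synchronization," in *Proc. ACM Symp. Principles of Distributed Computing*, 2004.

[12] C. Lenzen, T. Locher, and R. Wattenhofer, "Tight bounds for clock synchronization," *J. ACM*, vol. 57, 2010.

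[13] F. Kuhn and R. Oshman, "Gradient clock synchronization using reference broadcasts," arXiv:0905.3454, 2009.

[14] C. Lenzen, "Gradient clock synchronization with practically constant local skew," arXiv:2511.01420, 2025.

[15] M. Sibuya, "Generalized hypergeometric, digamma and trigamma distributions," *Ann. Inst. Statist. Math.*, vol. 31, 1979.

[16] P. Brémaud, *Point Processes and Queues: Martingale Dynamics*. Springer, 1981.

[17] E. J. McShane, "Extension of range of functions," *Bull. Amer. Math. Soc.*, vol. 40, 1934.

[18] V. S. Rychkov, "On restrictions and extensions of the Besov and Triebel–Lizorkin spaces with respect to Lipschitz domains," *J. London Math. Soc.*, vol. 60, 1999.
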